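\documentclass[aip,jcp,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Computing exponentially small transition rates to relative accuracy via Mahalanobis diffusion maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conformational changes in molecules occur at rates that are exponentially small in the inverse temperature $\beta$. The target measure Mahalanobis diffusion map ({\tt tm-mmap}) of Evans, Cameron, and Tiwary computes such rates from a point cloud. Its convergence theorem, however, is a pointwise limit at fixed $\beta$, and an additive error bound cannot resolve an exponentially small quantity at reasonable cost. In this work, for $d$ periodic collective variables, the limit is upgraded to a multiplicative comparison between the {\tt tm-mmap} matrix and the generator that holds for finite datasets, uniformly in $\beta$. The low-lying eigenvalues, however small, have relative error $O(\epsilon\beta+\eta)$, where $\epsilon$ is the bandwidth and $\eta$ is a local discrepancy of the data. The free energy only needs two bounded derivatives. We also obtain relative error bounds for the transition rate and the committor, and an approximation of the dynamics that does not deteriorate at long times. For $N$ independent samples, the relative eigenvalue error is $O((\beta^{d/2}N^{-1}\log N)^{2/(d+4)})$. Two examples show that the term $\epsilon\beta$ in the error of the rate and the sample size $\beta^{d/2}$ cannot be improved.
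\end{abstract}

\maketitle

\section{Introduction}

A molecule with several metastable states spends most of its time near minima of its free energy $F$. It crosses a barrier of height $\Delta F$ at a rate of order $e^{-\beta\Delta F}$, where $\beta$ is the inverse temperature, and the slowest eigenvalues of its generator are exponentially small as well.\cite{BEGK} Transition path theory (TPT)\cite{EVE} expresses the rate through the committor, which solves an elliptic boundary value problem. A numerical method for this problem is useful only if its \emph{relative} error stays small when $\beta\Delta F$ is large.

Diffusion maps\cite{CL} discretize the generator on a point cloud. The Mahalanobis kernel\cite{SC,ECT1} accounts for a position-dependent diffusion matrix, and the target measure normalization\cite{Ban} permits data from enhanced sampling. Evans, Cameron, and Tiwary\cite{ECT} combined the two in the algorithm {\tt tm-mmap}. Their main theorem states that the infinite-data operator $\Lc_{\epsilon,\mu}$, with bandwidth $\epsilon$ and target measure $\mu=e^{-\beta F}$, satisfies
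\begin{equation}\label{eq:old}
\lim_{\epsilon\to0}\Lc_{\epsilon,\mu}f(x)=\frac\beta2\Lc f(x),
\end{equation}
where $\Lc$ is the generator and $f$, $x$, and $\beta$ are fixed.

The closest subsequent work is by Sule, Evans, and Cameron.\cite{SEC} For the isotropic kernel, they estimated the bias and the variance with explicit prefactors and deduced error bounds for Dirichlet problems. These bounds are additive. An additive error that decays as a power of the sample size $N$ drops below $e^{-\beta\Delta F}$ only when $N$ is exponentially large in $\beta$.

There is also an extensive spectral theory of graph Laplacians, including convergence rates for eigenpairs\cite{WR,CW,GLV} and semigroups,\cite{CW2} and bounds on sampling fluctuations under weak assumptions on the sampling law.\cite{Div} Burago, Ivanov, and Kurylev\cite{BIK} and Garc\'ia Trillos et al.\cite{GGHS} obtained multiplicative eigenvalue bounds by constructing maps between discrete and continuous functions. Their argument treats the density as nearly constant across one kernel width. For the density $e^{-\beta F}$, this requires $\epsilon\beta^2\ll1$, and hence $N\gg\beta^d$ in dimension $d$. Low-temperature asymptotics are known for certain ball walks\cite{BHM} and lattice walks\cite{DG} in Morse potentials, with steps of length of order $\beta^{-1}$. We are not aware of a temperature-uniform relative error bound for diffusion maps.

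In this work, we prove such a bound for the unmodified {\tt tm-mmap} matrix on the torus. The condition on the bandwidth turns out to be only $\epsilon\beta\ll1$. If $\lambda_n$ and $\hat\lambda_n$ are the eigenvalues of $-\frac\beta2\Lc$ and of its discretization, then
\begin{equation}\label{eq:intro}
|\hat\lambda_n-\lambda_n|\le C(\epsilon\beta+\eta+\epsilon\lambda_n)\,\lambda_n
\end{equation}
whenever the quantity in parentheses is small. Here $\eta$ measures how evenly the data are spread at scale $\sqrt\epsilon$, and $C$ does not depend on $\beta$. Nothing is assumed about the critical points of $F$. The comparison behind \eqref{eq:intro} also controls the transition rate, the committor, and the semigroup at arbitrarily long times. About $\beta^{d/2}$ data points suffice, and this number is optimal for the class of free energies considered.

The difficulty is that, for $\beta^{-2}\ll\epsilon\ll\beta^{-1}$, the target measure changes by unbounded factors across one kernel width. The invariant measure of the Markov chain is then wrong by factors $\exp(O(\epsilon\beta^2|\nabla F|^2))$. Our main observation is that an error of this form can be absorbed by moving each point a short way along the gradient flow of $F$, which distorts lengths and volumes by only $1+O(\epsilon\beta)$. The framework of two comparison maps is taken from Refs.~\onlinecite{BIK,GGHS}. Its use for resolvents is in the spirit of Post's quasi-unitary equivalence.\cite{Post}

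Section~\ref{sec:back} recalls the model and the algorithm. The results are stated in Section~\ref{sec:main}, and their sharpness is examined in Section~\ref{sec:ex}. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and a summary. The main theorem is proved in Appendix~\ref{app:A}, and the remaining proofs are in Appendix~\ref{app:B}.

\section{Background}\label{sec:back}

\subsection{Dynamics in collective variables}

The collective variables range over the torus $\Omega=(\R/2\pi\mathbb Z)^d$, as dihedral angles do. A difference $y-x$ always means a shortest representative, with ties broken antisymmetrically. Given a free energy $F$ and a diffusion matrix $M$, put $\mu=e^{-\beta F}$ and $Z=\int_\Omega\mu\,dx$. The generator is
\[
\Lc f=\beta^{-1}\mu^{-1}\nabla\cdot(\mu M\nabla f).
\]
We write $|M|$ for the determinant, $|\xi|_M^2=\xi^\top M\xi$, and
\[
\|f\|^2=\int_\Omega f^2\mu\,dx,\qquad \E(f)=\frac12\int_\Omega|\nabla f|_M^2\,\mu\,dx .
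\]
The operator $-\frac\beta2\Lc$ is self-adjoint in $L^2(\mu)$, with quadratic form $\E$ on $H^1(\Omega)$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$.

\subsection{Transition path theory}

For disjoint closed sets $A$ and $B$, define the capacity and the transition rate by
\[
\capa(A,B)=\min\{\E(f): f=0\text{ a.e. on }A,\ f=1\text{ a.e. on }B\},\qquad
\nu(A,B)=\frac{2\capa(A,B)}{\beta Z}.
\]
When $A$ and $B$ are closures of Lipschitz domains, the minimizer is the committor $q$, and $\nu(A,B)$ is the mean number of transitions from $A$ to $B$ per unit time.\cite{EVE} The reactive current is $(\beta Z)^{-1}\mu M\nabla q$.

\subsection{The target measure Mahalanobis diffusion map}

Let $x_1,\dots,x_N\in\Omega$ be the data, and write $\mu_i=\mu(x_i)$. Put
\[
D(x,y)=\tfrac12(y-x)^\top[M^{-1}(x)+M^{-1}(y)](y-x),\qquad
k_\epsilon(x,y)=\frac{e^{-D(x,y)/2\epsilon}}{(2\pi\epsilon)^{d/2}|M(x)|^{1/4}|M(y)|^{1/4}} .
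\]
The kernel density estimate and the associated weights are
\begin{equation}\label{eq:kde}
[p_\epsilon]_i=\frac{\sum_j e^{-D(x_i,x_j)/2\epsilon}}{N(2\pi\epsilon)^{d/2}|M(x_i)|^{1/2}},\qquad w_i=\frac1{N[p_\epsilon]_i}.
\end{equation}
Define
\[
c_{ij}=w_iw_j(\mu_i\mu_j)^{1/2}k_\epsilon(x_i,x_j),\qquad \pi_i=\sum_jc_{ij},\qquad
[Lu]_i=\frac1{\epsilon\pi_i}\sum_jc_{ij}(u_j-u_i).
\]
Factors depending on $i$ alone cancel in $c_{ij}/\pi_i$, so $L$ is exactly the output of Algorithm~1 in Ref.~\onlinecite{ECT}. The matrix $-L$ is self-adjoint for the norm below and has quadratic form $\E_N$:
\[
\|u\|^2=\sum_i\pi_iu_i^2,\qquad \E_N(u)=\frac1{2\epsilon}\sum_{i,j}c_{ij}(u_i-u_j)^2 .
\]
Its eigenvalues are $0=\hat\lambda_0<\hat\lambda_1\le\dots\le\hat\lambda_{N-1}$.

The discrete committor $q_N$ minimizes $\E_N$ among vectors equal to $0$ at the data points in $A$ and to $1$ at those in $B$. Thus $Lq_N=0$ at the other points. The TPT rate\cite{MSV} of the chain with generator $\frac2\beta L$ is
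\[
\hat\nu(A,B)=\frac{2\E_N(q_N)}{\beta Z_N},\qquad Z_N=\sum_i\pi_i .
\]

For independent samples from a density $\rho$ and $N\to\infty$, the estimate \eqref{eq:kde} tends to a function $\rho_\epsilon$, and $L$ becomes the operator in \eqref{eq:old}:
\[
\Lc_{\epsilon,\mu}f(x)=\frac{\int k_\epsilon(x,y)\,(\mu^{1/2}\rho/\rho_\epsilon)(y)\,[f(y)-f(x)]\,dy}{\epsilon\int k_\epsilon(x,y)\,(\mu^{1/2}\rho/\rho_\epsilon)(y)\,dy}.
\]

\section{Main Results}\label{sec:main}

\subsection{Approximation of the generator uniformly in temperature}

\begin{assumption}\label{as1}
The matrix $M(x)$ is smooth, symmetric, and positive definite on $\Omega$. The probability density $\rho$ is positive, with $\|\log\rho\|_{C^2}\le K$.
\end{assumption}

\begin{assumption}\label{as2}
The free energy satisfies $F\in C^2(\Omega)$ and $\|\nabla F\|_\infty+\|\nabla^2F\|_\infty\le K$, and $\beta\ge1$.
\end{assumption}

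These assumptions hold throughout. The bound on $\rho$ describes enhanced sampling: it allows, for instance, $\rho\propto e^{-\beta'F}$ with $\beta'$ fixed. Unless stated otherwise, the positive constants $C$ and $c$, and those in $O(\cdot)$, depend only on $d$, $M$, and $K$.

First, the limit \eqref{eq:old} has the following uniform version.

\begin{proposition}\label{prop:point}
If $\epsilon\beta\le c$, then for all $f\in C^3(\Omega)$,
\[
\Big\|\frac2\beta\Lc_{\epsilon,\mu}f-\Lc f\Big\|_\infty\le C(\epsilon\beta+\sqrt\epsilon)\|f\|_{C^3}.
\]
\end{proposition}

This estimate is still additive. To state the multiplicative one, define
\begin{equation}\label{eq:eta}
\eta=\epsilon^{-d/2}\sup_R\Big|\frac{\#\{j:x_j\in R\}}N-\int_R\rho\,dx\Big|,\qquad \delta=\epsilon\beta+\eta,
\end{equation}
where $R$ ranges over axis-parallel boxes with sides at most $\sqrt\epsilon$. The data need not be random.

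\begin{theorem}\label{thm:main}
Suppose $\delta\le c$, and let $r=C(\epsilon\beta+\sqrt\epsilon\,|\log\epsilon|)$. There are linear maps $S:L^2(\mu)\to\R^N$ and $T:\R^N\to H^1(\Omega)$, where $[Sf]_i$ is an average of $f$ within distance $r$ of $x_i$ and $Tu(x)$ is an average of the $u_j$ with $|x_j-x|\le r$, such that the following hold.

{\rm(a)} For all $f\in H^1(\Omega)$ and $u\in\R^N$,
\begin{gather}
\E_N(Sf)\le(1+C\delta)\E(f),\qquad \E(Tu)\le(1+C\delta)\E_N(u),\label{eq:en}\\
(1-C\delta)\|f\|^2-C\epsilon\E(f)\le\|Sf\|^2\le(1+C\delta)\|f\|^2,\label{eq:mS}\\
(1-C\delta)\|u\|^2-C\epsilon\E_N(u)\le\|Tu\|^2\le(1+C\delta)\|u\|^2,\label{eq:mT}\\
\|TSf-f\|^2\le C\epsilon\E(f).\label{eq:TS}
\end{gather}

{\rm(b)} If $\epsilon\lambda_n\le c$, then $n<N$ and
\[
|\hat\lambda_n-\lambda_n|\le C(\delta+\epsilon\lambda_n)\lambda_n .
\]

{\rm(c)} For every $t>0$, in operator norm,
\[
\big\|e^{tL}S-Se^{t\beta\Lc/2}\big\|\le C\big(\delta^{1/2}+(\epsilon/t)^{1/4}\big).
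\]

{\rm(d)} For a closed set $A$, let $A^+$ be its closed $r$-neighborhood, and let $A^-$ be the set of centers of closed $r$-balls contained in $A$. If $A^+\cap B^+=\emptyset$, then
\[
(1-C\delta)\,\nu(A^-,B^-)\le\hat\nu(A,B)\le(1+C\delta)\,\nu(A^+,B^+).
\]
\end{theorem}

The quantity $\eta$ does not involve $F$, so one dataset serves all free energies in Assumption~\ref{as2} at once. Part (c) includes the exponentially long times on which transitions take place.

\subsection{Committors and rates for metastable sets}

When $A$ and $B$ lie below the barrier separating them, the displacement of their boundaries in part (d) has a negligible effect. Let $H(A,B)$ be the infimum, over paths from $A$ to $B$, of the maximum of $F$ along the path.

\begin{corollary}\label{cor}
Let $A$ and $B$ be disjoint closures of connected Lipschitz domains with $\max_{A\cup B}F<H(A,B)$. There are constants $C$ and $c$, which also depend on $F$, $A$, and $B$, such that for $\beta\ge C$ and $\delta\le c$,
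\[
\Big|\frac{\hat\nu(A,B)}{\nu(A,B)}-1\Big|+\frac{\E(Tq_N-q)}{\E(q)}\le C\big(\delta+e^{-c\beta}\big).
\]
\end{corollary}

The second term on the left equals the squared relative error of the reactive current computed from $Tq_N$, in the norm $(\int\mathcal J^\top M^{-1}\mathcal J\,\mu^{-1}dx)^{1/2}$.

\subsection{Choosing $\epsilon$ and the size of the dataset}

Suppose the data are independent with density $\rho$, $\epsilon\le1$, and $N\epsilon^{d/2}\ge\log N$. Then, with probability at least $1-N^{-2}$,
\[
\eta\le C\Big(\frac{\log N}{N\epsilon^{d/2}}\Big)^{1/2}.
\]
Indeed, Bernstein's inequality and a union bound give this estimate for the $O(N^{2d})$ boxes with sides $O(\sqrt\epsilon)$ and corners on a grid of mesh $2\pi/N$. Every box in \eqref{eq:eta} lies between two such boxes, the inner one possibly empty, whose volumes differ by $O(1/N)$.

Balancing the two terms of $\delta$ gives
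\begin{equation}\label{eq:rate}
\delta\le C\Big(\frac{\beta^{d/2}\log N}N\Big)^{2/(d+4)}\qquad\text{for}\qquad
\epsilon=\frac1\beta\Big(\frac{\beta^{d/2}\log N}N\Big)^{2/(d+4)},
\end{equation}
provided $N\ge\beta^{d/2}\log N$. As $\beta\to\infty$, any fixed relative accuracy is therefore reached with $O(\beta^{d/2}\log\beta)$ samples. For a regular grid and constant $\rho$, counting points gives $\eta\le CN^{-1/d}\epsilon^{-1/2}$ when $N^{-1/d}\le\sqrt\epsilon$. In that case $O(\beta^{d/2})$ points suffice.

\section{Examples}\label{sec:ex}

\subsection{Two wells separated by plateaus}

The first example shows that the error $\epsilon\beta$ is present even with infinitely many data. Let $M=I$, and let the data be independent and uniform. Let $F$ be a smooth $\pi$-periodic function of the first coordinate $s$ with $0\le F\le1$. Assume that $F<1$ exactly when $\dist(s,\pi\mathbb Z)<1$, that $F=0$ only on $\pi\mathbb Z$, and that $F''(0)=4$. Take $A=\{|s|\le\frac12\}$ and $B=\{|s-\pi|\le\frac12\}$.

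\begin{proposition}
For every fixed $\tau>0$ and $\epsilon=\tau/\beta$, almost surely,
\[
\liminf_{\beta\to\infty}\ \liminf_{N\to\infty}\ \frac{\hat\nu(A,B)}{\nu(A,B)}\ge\sqrt{1+\tau}.
\]
\end{proposition}

\begin{proof}
Write $\capa^\beta$ and $\capa_N^\beta$ for $\capa(A,B)$ and $\E_N(q_N)$ at inverse temperature $\beta$. Solving the one-dimensional committor equation gives
\[
e^\beta\capa^\beta=(2\pi)^{d-1}\Big(\int_{1/2}^{\pi-1/2}e^{\beta(F-1)}ds\Big)^{-1}\longrightarrow\frac{(2\pi)^{d-1}}{\pi-2}.
\]
For fixed data and bandwidth, each $e^\beta c_{ij}$ is nondecreasing in $\beta$. Hence $e^\beta\capa_N^\beta\ge e^{\sqrt\beta}\capa_N^{\sqrt\beta}$. In the stated order of limits, $\eta\to0$ and $\epsilon\sqrt\beta\to0$. Corollary~\ref{cor} and \eqref{eq:mS} with $f=1$, applied at inverse temperature $\sqrt\beta$, give $\capa_N^{\sqrt\beta}/\capa^{\sqrt\beta}\to1$. The lower limit of $\capa_N^\beta/\capa^\beta$ is thus at least $1$.

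By the law of large numbers,
\[
\lim_{N\to\infty}Z_N=(1+O(e^{-c/\epsilon}))\iint k_\epsilon(x,y)\mu(x)^{1/2}\mu(y)^{1/2}dx\,dy .
\]
Near a minimum of $F$, let $m$ and $z$ be the midpoint and the difference of the first coordinates of $x$ and $y$, measured from that minimum. The quadratic part of the exponent is $-2\beta m^2-(1+\tau)z^2/2\epsilon$. Laplace's method gives $Z_N/Z\to(1+\tau)^{-1/2}$, and the claim follows.
\end{proof}

\subsection{A well hidden between the data points}

The second example applies to every method that reads the free energy only at the data points.

\begin{proposition}\label{prop:low}
For every set of $N$ points there are free energies $F_0,F_1$ satisfying Assumption~\ref{as2}, and sets $A,B$ satisfying the hypothesis of Corollary~\ref{cor} for both, such that $F_0=F_1$ near every data point and
\[
\frac{\nu_{F_0}(A,B)}{\nu_{F_1}(A,B)}\ge c\exp\big(c\beta N^{-2/d}\big)\qquad\text{for all }\beta\ge1 .
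\]
\end{proposition}

\begin{proof}
Fix a smooth two-well function $F_0$, satisfying Assumption~\ref{as2} with $K/2$, and sets $A,B$ as in Corollary~\ref{cor}. Arrange that $F_0$ has a unique, nondegenerate global minimum $x_*$ in the interior of $A$. By comparing volumes, some ball of radius $h=cN^{-1/d}$ contains no data. Translate $F_0$, $A$, and $B$ so that its center is $x_*$. For small $c$, the ball lies in $A$.

Put $F_1=F_0-h^2b((x-x_*)/h)$. Here $b\ge0$ is a fixed smooth function with small $C^2$ norm, supported in the open unit ball and equal to $b_0>0$ on the ball of radius $\frac12$. The two capacities coincide, since $F_1=F_0$ outside $A$. The ratio of the rates is therefore $Z_{F_1}/Z_{F_0}\ge1$. If $\beta h^2\ge1$, the ball of radius $h/2$ carries a fraction at least $c$ of the mass of $e^{-\beta F_0}$, so $Z_{F_1}/Z_{F_0}\ge ce^{b_0\beta h^2}$.
\end{proof}

A dataset that determines the rate within a bounded factor for all admissible free energies must thus have at least $c\beta^{d/2}$ points.

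\section{Discussion}\label{sec:disc}

The chain can have the correct rates while its equilibrium weights are far from correct. For $M=I$, an affine $F$ on $\R^d$, and uniformly spread infinite data, a Gaussian integral shows that its invariant density is $\mu\exp(\epsilon\beta^2|\nabla F|^2/8)$. Theorem~\ref{thm:main} shows that errors of this kind on the slopes of $F$ do not affect the slow dynamics. The kernel has to resolve the thermal width $\beta^{-1/2}$ of wells and saddles, but not the length $\beta^{-1}$ over which $\mu$ varies on the slopes.

The results have several limitations. They concern periodic variables, whereas \eqref{eq:old} is also stated for unbounded ones. They take the values of $F$ and $M$ at the data as exact and use the matrix before sparsification. The committor is controlled in the energy norm, and no pointwise relative bound is claimed. Proposition~\ref{prop:low} concerns free energies with two bounded derivatives, and does not exclude savings from higher smoothness or from adaptive placement of points. Finally, we do not claim that the exponent $2/(d+4)$ in \eqref{eq:rate} is optimal. At fixed $\beta$, it agrees with the exponent obtained for unnormalized graph Laplacians in Ref.~\onlinecite{GLV}.

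\section{Conclusion}\label{sec:conc}

We have shown that {\tt tm-mmap} resolves exponentially slow transitions with polynomially many data points. The contributions are:
\begin{itemize}
\item A multiplicative comparison of the {\tt tm-mmap} matrix with the generator, for finite datasets and uniformly in temperature.
\item Relative error bounds for eigenvalues, transition rates, and committors, and a semigroup bound that is uniform over long times.
\item The sharp scales $\epsilon\sim\beta^{-1}$ and $N\sim\beta^{d/2}$.
\end{itemize}

\appendix

\section{Proof of the main theorem}\label{app:A}

Put $V=\beta F$, $\tau=\epsilon\beta$, and
\[
W(x)=\epsilon|\nabla V(x)|^2,\qquad W_i=W(x_i).
\]
We have $\epsilon\le\tau\le\delta$, and $\delta$ is small, but $W$ may be arbitrarily large. For $y=x+\sqrt\epsilon\,\zeta$, Assumption~\ref{as2} gives
\begin{equation}\label{eq:slow}
|V(y)-V(x)-\sqrt\epsilon\,\nabla V(x)\cdot\zeta|\le C\tau|\zeta|^2,\qquad W(y)\le2W(x)+C\tau^2|\zeta|^2 .
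\end{equation}
We first compare the discrete and continuous forms up to factors $e^{O(\delta+W)}$, and then remove $W$.

\subsection{Local estimates}

Call a function $H$ on $\R^d$ or $\R^{2d}$ \emph{tame} if its derivatives of order at most $d$ are bounded by $Ce^{-c|\zeta|^2}$. We repeatedly use the following parity observation. Suppose that $H_s$, $\partial_sH_s$, and $\partial_s^2H_s$ are tame uniformly in $|s|\le1$, and that $H_{-s}(-\zeta)=H_s(\zeta)$. Then $\int H_s$ is even in $s$ and $\int\zeta H_s$ is odd, so
\begin{equation}\label{eq:par}
\int H_{\sqrt\epsilon}\,d\zeta=\int H_0\,d\zeta+O(\epsilon),\qquad \int\zeta H_{\sqrt\epsilon}\,d\zeta=O(\sqrt\epsilon).
\end{equation}

\begin{lemma}\label{lem:quad}
Fix $x\in\Omega$ and put $\zeta_j=(x_j-x)/\sqrt\epsilon$. Then $\sum_{|\zeta_j|\le1}w_j\le C\epsilon^{d/2}$. For tame $H$ on $\R^d$ or $\R^{2d}$, respectively,
\[
\epsilon^{-d/2}\sum_jw_jH(\zeta_j)=\int H+O(\epsilon+\eta),\qquad
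\epsilon^{-d}\sum_{i,j}w_iw_jH(\zeta_i,\zeta_j)=\int H+O(\epsilon+\eta).
\]
\end{lemma}

\begin{proof}
We use the Koksma--Hlawka argument.\cite{Nie} Divide the period cell centered at $x$ into cubes with side between $\sqrt\epsilon/2$ and $\sqrt\epsilon$. Each contains at most $CN\epsilon^{d/2}$ data points. On a rescaled cube with upper corner $b$, the fundamental theorem of calculus gives
\[
H(\zeta)=\sum_{J\subset\{1,\dots,d\}}(-1)^{|J|}\int\mathbf 1\{\zeta_J\le t_J\le b_J\}\,\partial_JH(t_J,b_{J^c})\,dt_J .
\]
As functions of $\zeta$ in the cube, the indicators are those of boxes. Applying \eqref{eq:eta} and summing over the cubes yields
\begin{equation}\label{eq:KH}
\frac1{N\epsilon^{d/2}}\sum_jH(\zeta_j)=\int H(\zeta)\rho(x+\sqrt\epsilon\,\zeta)\,d\zeta+O(\epsilon+\eta).
\end{equation}
Apply this to the kernel in \eqref{eq:kde}. By \eqref{eq:par} and Taylor expansion of $\rho$, we get $[p_\epsilon]_j=\rho(x_j)+O(\epsilon+\eta)$. This proves the bound on the weights and shows that
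\[
Nw_j=\rho(x)^{-1}+\sqrt\epsilon\,\nabla(\rho^{-1})(x)\cdot\zeta_j+O(\epsilon+\eta+\epsilon|\zeta_j|^2).
\]
The first formula follows by applying \eqref{eq:KH} to $H$ times the affine part of this expression. For the second, apply the first formula in $j$, with error $O((\epsilon+\eta)e^{-c|\zeta_i|^2})$, and then in $i$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $m$ be a positive measure on $\R^d$ or $\R^{2d}$ with total mass $|m|\ge c$, with $\int e^{c|\zeta|^2}dm\le C$, and with $|\int\zeta\,dm|\le C(\sqrt\epsilon+\eta)$. If $|U(\zeta)-a\cdot\zeta|\le C\tau|\zeta|^2$ for some vector $a$, then
\[
\int e^Udm=|m|\,e^{O(\delta+|a|^2)} .
\]
\end{lemma}

\begin{proof}
We have $|\int U\,dm|\le C|a|(\sqrt\epsilon+\eta)+C\tau\le C(\delta+|a|^2)$. Jensen's inequality gives the lower bound. For the upper bound, use $e^U\le1+U+U^2e^{|U|}$. For small $\tau$ we have $|U|\le C|a|^2+c|\zeta|^2/2$, and hence $\int U^2e^{|U|}dm\le C(|a|^2+\tau^2)e^{C|a|^2}$.
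\end{proof}

Fix smooth even functions $\varphi\ge0$ and $0\le\chi\le1$, supported in the unit ball, with $\int\varphi=1$ and $\chi=1$ on the ball of radius $\frac12$. Put $\varphi_\epsilon(z)=\epsilon^{-d/2}\varphi(z/\sqrt\epsilon)$ and $\ell=\sqrt\epsilon\,|\log\epsilon|$. Define the symmetric kernel
\[
g(x,y)=k_{\epsilon/2}(x,y)\,e^{-\Lambda|y-x|^4/\epsilon}\,\chi\big((y-x)/\ell\big)^2 .
\]
The constant $\Lambda$ is fixed by the next lemma.

\begin{lemma}\label{lem:CK}
If $\Lambda$ is large enough, depending only on $M$, then for all $y,y'\in\Omega$,
\[
\int g(x,y)g(x,y')\,dx\le(1+C\epsilon)\,k_\epsilon(y,y').
\]
\end{lemma}

\begin{proof}
Let $d_M$ be the distance of the Riemannian metric $M^{-1}$. Near the diagonal, both $d_M^2$ and $D$ are smooth and symmetric. At the pair $(p-z/2,p+z/2)$ they are therefore even in $z$, and both have quadratic part $z^\top M^{-1}(p)z$. Thus $D=d_M^2+O(|z|^4)$.

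On the support of the integrand, $R:=|x-y|+|x-y'|\le2\ell$. Let $v$ and $v'$ be the normal coordinates of $x$ and $y'$ centered at $y$. Within distance $CR$ of $y$, the metric in these coordinates is $I+O(R^2)$. Hence $D(x,y)$, $D(x,y')$, and $D(y,y')$ equal $|v|^2$, $|v-v'|^2$, and $|v'|^2$, with errors $O(R^4)$, $O(R^4)$, and $O(|y-y'|^4)$. Moreover,
\[
|M(x)|^{-1/2}dx=(1+O(R^2))\,dv\le e^{C\epsilon+CR^4/\epsilon}dv .
\]
Since $|x-y|^4+|x-y'|^4\ge R^4/8$, we obtain
\[
g(x,y)g(x,y')\,dx\le\frac{e^{C\epsilon+(C-\Lambda/8)R^4/\epsilon}}{|M(y)|^{1/4}|M(y')|^{1/4}}\,
\frac{e^{-(|v|^2+|v-v'|^2)/\epsilon}}{(\pi\epsilon)^d}\,dv,
\]
with $C$ independent of $\Lambda$. The second fraction integrates over $\R^d$ to $(2\pi\epsilon)^{-d/2}e^{-|v'|^2/2\epsilon}$. As $R\ge|y-y'|$, a large $\Lambda$ also absorbs the difference between $|v'|^2$ and $D(y,y')$.
\end{proof}

Write $X\simeq Y$ if $X=Ye^{O(\delta+W(x))}$, and put $z_{ij}=x_j-x_i$.

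\begin{lemma}\label{lem:loc}
For every $x\in\Omega$ and every unit vector $\xi$,
\begin{align}
\sum_jw_jk_\epsilon(x,x_j)\mu_j^{1/2}&\simeq\mu(x)^{1/2},\label{L1}\\
\psi(x):=\sum_jw_jg(x,x_j)\mu_j^{1/2}&\simeq\mu(x)^{1/2},\label{L2}\\
2\epsilon\sum_jw_j\big(\xi\cdot\nabla_x\sqrt{g(x,x_j)}\big)^2\mu_j^{1/2}&\simeq\mu(x)^{1/2}\,\xi^\top M^{-1}(x)\xi,\label{L3}\\
\frac1\epsilon\sum_{i,j}c_{ij}(\xi\cdot z_{ij})^2\int_0^1\varphi_\epsilon(x-x_i-tz_{ij})\,dt&\simeq\mu(x)\,\xi^\top M(x)\xi,\label{L4}\\
\sum_j\pi_j\varphi_\epsilon(x-x_j)&\simeq\mu(x).\label{L5}
\end{align}
In addition,
\begin{equation}\label{L6}
1-C\delta+c\min(1,W_i)\le\frac{\pi_i}{w_i\mu_i}\le e^{C(\delta+W_i)}.
\end{equation}
\end{lemma}

\begin{proof}
First omit the factors of $\mu$ in \eqref{L1}--\eqref{L4}. The sums then have the form treated in Lemma~\ref{lem:quad}. In \eqref{L4}, tameness holds because the $t$-integral vanishes unless $|\zeta_i|+|\zeta_j|\le|z_{ij}|/\sqrt\epsilon+2$. Pairs with $|z_{ij}|>1$ contribute $O(e^{-c/\epsilon})$ to the sum and its first moment, and the other contributing pairs have $z_{ij}=\sqrt\epsilon(\zeta_j-\zeta_i)$.

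Removing the cutoff $\chi$ changes the resulting integrals and first moments by $O(e^{-c|\log\epsilon|^2})=O(\epsilon)$. After its removal, each integrand, written in terms of $s=\sqrt\epsilon$, has the symmetry required for \eqref{eq:par}. For \eqref{L3}, this uses the fact that $s\nabla_x\log g(x,y)$ at $y=x+s\zeta$ changes sign under $(s,\zeta)\to(-s,-\zeta)$.

Let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and let $M=M(x)$. The four functions $H_0$ are
\[
\gamma_M(\zeta),\quad\gamma_{M/2}(\zeta),\quad2(\xi^\top M^{-1}\zeta)^2\gamma_{M/2}(\zeta),\quad
\gamma_M(\zeta'-\zeta)\big(\xi\cdot(\zeta'-\zeta)\big)^2\!\int_0^1\!\varphi\big((1-t)\zeta+t\zeta'\big)dt .
\]
Their integrals are $1$, $1$, $\xi^\top M^{-1}\xi$, and $\xi^\top M\xi$. Each sum thus defines a positive measure in the rescaled variables with the corresponding mass, up to $O(\epsilon+\eta)$, and with first moment $O(\sqrt\epsilon+\eta)$. These measures have Gaussian tails by the bound on the weights.

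By \eqref{eq:slow}, restoring the factors of $\mu$, divided by their values at $x$, multiplies each measure by a function $e^U$ as in Lemma~\ref{lem:tilt}, with $|a|^2\le W(x)$. This proves \eqref{L1}--\eqref{L4}.

Equation \eqref{L1} gives $\pi_j=w_j\mu_je^{O(\delta+W_j)}$, and hence the upper bound in \eqref{L6}. The same argument with $H=\varphi$ gives $\sum_jw_j\mu_j\varphi_\epsilon(x-x_j)\simeq\mu(x)$. In this sum $W_j\le2W(x)+C\tau^2$, so \eqref{L5} follows.

For the lower bound in \eqref{L6}, take $x=x_i$. Let $m$ be the measure associated with \eqref{L1}, multiplied by $e^{-C\tau|\zeta|^2}$. By \eqref{eq:slow},
\[
\frac{\pi_i}{w_i\mu_i}\ge G(a):=\int e^{a\cdot\zeta}dm,\qquad a=-\tfrac12\sqrt\epsilon\,\nabla V(x_i),\quad|a|^2=W_i/4 .
\]
The measure $m$ has mass $1+O(\delta)$, first moment $O(\sqrt\epsilon+\delta)$, second moment $M+O(\sqrt\epsilon+\delta)$, and bounded third moments. The inequality $e^t\ge1+t+t^2/2+t^3/6$ therefore gives $G(a)\ge1-C\delta+c|a|^2$ for $|a|\le a_0$, where $a_0$ is a small constant. For small $\delta$, this exceeds $G(0)$ when $|a|=a_0$. By convexity, $G$ increases along each ray beyond that sphere, which completes the proof.
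\end{proof}

\subsection{Comparison with distorted weights}

Define preliminary maps
\[
[S_0h]_i=(\varphi_\epsilon*h)(x_i),\qquad T_0u(x)=\sum_jp_j(x)u_j,\qquad p_j(x)=\frac{w_jg(x,x_j)\mu_j^{1/2}}{\psi(x)} .
\]
For a constant $C_0$, let $\|\cdot\|_\pm$ and $\E^\pm$ denote the continuous norm and form with $\mu$ replaced by $\mu e^{\pm C_0W}$.

\begin{lemma}\label{lem:comp}
If $C_0$ is large enough, then for all $h\in H^1(\Omega)$ and $u\in\R^N$,
\begin{gather}
\E_N(S_0h)\le(1+C\delta)\E^+(h),\qquad\|S_0h\|^2\le(1+C\delta)\|h\|_+^2,\label{C1}\\
\E^-(T_0u)\le(1+C\delta)\E_N(u),\qquad\|T_0u\|_-^2\le(1+C\delta)\|u\|^2,\label{C2}\\
\|S_0h\|^2\ge(1-C\delta)\|h\|_-^2-C\epsilon\E^+(h),\label{C3}\\
\|T_0S_0h-h\|_-^2\le C\epsilon\E^+(h).\label{C4}
\end{gather}
For each fixed $C_1\ge0$, with $C$ depending also on $C_1$,
\begin{equation}\label{C5}
\int(T_0u)^2\mu e^{-C_1W}dx\ge\sum_i\pi_iu_i^2e^{-C(\delta+W_i)}-C\epsilon\E_N(u).
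\end{equation}
\end{lemma}

\begin{proof}
\emph{The map $S_0$.} Integration along the segment from $x_i$ to $x_j$ and Jensen's inequality give
\[
([S_0h]_j-[S_0h]_i)^2\le\int(z_{ij}\cdot\nabla h(x))^2\int_0^1\varphi_\epsilon(x-x_i-tz_{ij})\,dt\,dx .
\]
Summing and using \eqref{L4} proves the first part of \eqref{C1}. Let $B_i$ be the ball of radius $\sqrt\epsilon$ about $x_i$. By the Poincar\'e inequality,
\begin{equation}\label{eq:poin}
0\le v_i:=[S_0(h^2)]_i-[S_0h]_i^2\le C\epsilon^{1-d/2}\int_{B_i}|\nabla h|^2dx .
\end{equation}
By \eqref{L5}, $\sum_i\pi_i[S_0(h^2)]_i$ lies between $(1-C\delta)\|h\|_-^2$ and $(1+C\delta)\|h\|_+^2$. By Lemma~\ref{lem:quad}, \eqref{eq:slow}, and \eqref{L6},
\[
\sum_{i:\,x\in B_i}\pi_i\le C\epsilon^{d/2}\mu(x)e^{CW(x)},
\]
so $\sum_i\pi_iv_i\le C\epsilon\E^+(h)$. This proves the rest of \eqref{C1} and also \eqref{C3}.

\emph{The map $T_0$.} Put
\[
\Var_x(u)=\sum_jp_j(u_j-T_0u)^2=\frac12\sum_{i,j}p_ip_j(u_i-u_j)^2 .
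\]
Lemma~\ref{lem:CK} says that $\int\psi^2p_ip_j\,dx\le(1+C\epsilon)c_{ij}$. Consequently,
\begin{equation}\label{eq:var}
\int\psi^2\Var_x(u)\,dx\le(1+C\epsilon)\,\epsilon\E_N(u),\qquad\int\psi^2\,T_0(u^2)\,dx\le(1+C\epsilon)\|u\|^2 .
\end{equation}
Differentiation gives
\[
\xi\cdot\nabla T_0u=\frac2\psi\sum_jw_j\mu_j^{1/2}(u_j-T_0u)\sqrt{g(x,x_j)}\;\xi\cdot\nabla_x\sqrt{g(x,x_j)} .
\]
Apply the Cauchy--Schwarz inequality, as in the Cram\'er--Rao bound, with $\xi$ parallel to $M\nabla T_0u$. By \eqref{L2} and \eqref{L3},
\[
\tfrac12|\nabla T_0u|_M^2\le\epsilon^{-1}e^{C(\delta+W)}\Var_x(u).
\]
Together with \eqref{L2}, \eqref{eq:var}, and $(T_0u)^2\le T_0(u^2)$, this proves \eqref{C2}.

\emph{Proof of \eqref{C4}.} Let $u=S_0h$ and $\omega_i(x)=w_i\varphi_\epsilon(x-x_i)$. Lemma~\ref{lem:quad} gives $\sum_i\omega_i\ge\frac12$. On $B_i$ we have $g(x,x_i)\ge c\epsilon^{-d/2}$, so \eqref{eq:slow} and \eqref{L2} give $\omega_i\le Ce^{CW}p_i$. Therefore
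\[
(T_0u-h)^2\le Ce^{CW}\Var_x(u)+4\sum_i\omega_i\,(u_i-h)^2 .
\]
Integrate against $\mu e^{-C_0W}$. For large $C_0$, the first term contributes at most $C\epsilon\E_N(u)\le C\epsilon\E^+(h)$. By \eqref{eq:slow}, $\mu e^{-C_0W}\le C\min_{B_i}\mu$ on $B_i$. The second term thus contributes at most $C\sum_iw_iv_i\min_{B_i}\mu$, which is at most $C\epsilon\E(h)$ by \eqref{eq:poin} and Lemma~\ref{lem:quad}.

\emph{Proof of \eqref{C5}.} By \eqref{L2}, $\mu e^{-C_1W}\ge e^{-C\delta}\psi^2e^{-C_2W}$ for some $C_2\ge0$. Write $(T_0u)^2=T_0(u^2)-\Var_x(u)$, and bound the variance term by \eqref{eq:var}. In the remaining term, the coefficient of $u_i^2$ is at least
\[
e^{-C\delta}w_i\mu_i^{1/2}\int g(x,x_i)\,\mu(x)^{1/2}e^{-CW(x)}dx .
\]
In the variable $\zeta=(x-x_i)/\sqrt\epsilon$, the measure $g(x,x_i)\,dx$ has mass $1+O(\epsilon)$, first moment $O(\sqrt\epsilon)$, and bounded second moment. By \eqref{eq:slow} and Jensen's inequality, the coefficient is at least $w_i\mu_ie^{-C(\delta+W_i)}$. The upper bound in \eqref{L6} finishes the proof.
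\end{proof}

\subsection{Removing the distortion}

The constant $C_0$ is now fixed. Let $\Phi_s$ be the flow of the vector field $-\nabla V$, and put $\Phi=\Phi_{s_*}$ with $s_*=6C_0\epsilon$.

\begin{lemma}\label{lem:flow}
We have $|\Phi(x)-x|\le C\tau$. With $C_1=26C_0$, all $f\in H^1(\Omega)$ satisfy
\begin{gather}
\|f\circ\Phi\|_+^2\le(1+C\tau)\|f\|_-^2,\qquad\E^+(f\circ\Phi)\le(1+C\tau)\E^-(f),\label{F1}\\
\|f\circ\Phi\|_-^2\ge(1-C\tau)\int f^2\mu e^{-C_1W}dx,\label{F2}\\
\|f\circ\Phi-f\|^2\le C\epsilon\E(f).\label{F3}
\end{gather}
\end{lemma}

\begin{proof}
Let $0\le s\le s_*$. The first two derivatives of $V$ are $O(\beta)$. Hence $\Phi_s$ is a $C^1$ diffeomorphism with displacement $O(\tau)$ and derivative $I+O(\tau)$. Along the flow, $\frac d{ds}\nabla V=-\nabla^2V\,\nabla V$. For small $\tau$, Gronwall's inequality gives $W(x)/2\le W(\Phi_sx)\le2W(x)$. Thus
\[
v(s):=V(x)-V(\Phi_sx)=\int_0^s|\nabla V(\Phi_{s'}x)|^2ds'
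\]
satisfies $3C_0W(x)\le v(s_*)\le12C_0W(x)$. It follows that
\[
(\mu e^{C_0W})(x)\le(\mu e^{-C_0W})(\Phi x),\qquad(\mu e^{-C_0W})(x)\ge(\mu e^{-C_1W})(\Phi x).
\]
Also $|\nabla(f\circ\Phi)|_M^2\le(1+C\tau)\,|\nabla f|_M^2\circ\Phi$. A change of variables proves \eqref{F1} and \eqref{F2}.

For smooth $f$, the Cauchy--Schwarz inequality gives
\[
|f(\Phi x)-f(x)|^2\le\int_0^{s_*}v'e^{-v}ds\int_0^{s_*}|\nabla f(\Phi_sx)|^2e^{v}ds .
\]
The first integral is at most $1$, and $\mu(x)e^{v(s)}=\mu(\Phi_sx)$. Multiply by $\mu(x)$, integrate, and change variables to obtain \eqref{F3}. The general case follows by density.
\end{proof}

The last lemma says that functions of small energy have little mass on steep slopes. Its continuous half is a classical Hardy-type inequality.

\begin{lemma}\label{lem:hardy}
For all $f\in H^1(\Omega)$ and $u\in\R^N$,
\[
\int Wf^2\mu\,dx\le C\tau\|f\|^2+C\epsilon\E(f),\qquad
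\sum_i\pi_i\min(1,W_i)u_i^2\le C\delta\|u\|^2+C\epsilon\E_N(u).
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\int|\nabla V|^2f^2\mu=\int(f^2\Delta V+2f\nabla f\cdot\nabla V)\mu\le C\beta\|f\|^2+\frac12\int|\nabla V|^2f^2\mu+2\int|\nabla f|^2\mu,
\]
which proves the first inequality. For the second, Lemma~\ref{lem:quad} and \eqref{eq:par} give $\sum_jw_jk_\epsilon(x_i,x_j)\le1+C\delta$. Since $2(\mu_i\mu_j)^{1/2}u_iu_j\le\mu_iu_i^2+\mu_ju_j^2$,
\[
\epsilon\E_N(u)=\sum_i\pi_iu_i^2-\sum_{i,j}c_{ij}u_iu_j\ge\sum_i\pi_iu_i^2\Big(1-(1+C\delta)\frac{w_i\mu_i}{\pi_i}\Big).
\]
By \eqref{L6}, the last factor is at least $c\min(1,W_i)-C\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Define
\[
Sf=S_0(f\circ\Phi),\qquad Tu=(T_0u)\circ\Phi .
\]
These are averaging maps of range at most $\ell+C\tau\le r$.

\emph{Part (a).} Combining \eqref{C1} and \eqref{C2} with \eqref{F1} proves \eqref{eq:en} and the upper bounds in \eqref{eq:mS} and \eqref{eq:mT}. By \eqref{C3}, \eqref{F1}, and \eqref{F2},
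\[
\|Sf\|^2\ge(1-C\delta)\int f^2(1-C_1W)\mu\,dx-C\epsilon\E(f).
\]
By \eqref{F2} and \eqref{C5},
\[
\|Tu\|^2\ge\sum_i\pi_iu_i^2\big(1-C\delta-C\min(1,W_i)\big)-C\epsilon\E_N(u).
\]
Lemma~\ref{lem:hardy} now gives both lower bounds. Finally, with $h=f\circ\Phi$,
\[
TSf-f=(T_0S_0h-h)\circ\Phi+(h\circ\Phi-h)+(f\circ\Phi-f).
\]
Each term has squared norm at most $C\epsilon\E(f)$, by \eqref{C4}, \eqref{F1}, and \eqref{F3}. This proves \eqref{eq:TS}.

\emph{Part (b).} On the span of the first $n+1$ eigenfunctions, \eqref{eq:mS} gives $\|Sf\|^2\ge(1-C\delta-C\epsilon\lambda_n)\|f\|^2$. So $S$ is injective there, and $n<N$. By \eqref{eq:en} and the min-max principle,
\[
\hat\lambda_n\le\frac{1+C\delta}{1-C\delta-C\epsilon\lambda_n}\,\lambda_n\le2\lambda_n .
\]
In particular, $\epsilon\hat\lambda_n$ is small. The same argument with $T$ gives the first inequality with $\lambda_n$ and $\hat\lambda_n$ exchanged.

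\emph{Part (c).} For $t<\epsilon$ the claim is trivial, since both semigroups are contractions. Let $t\ge\epsilon$ and $\kappa^2=\delta+\sqrt{\epsilon/t}$. Introduce the forms and resolvents
\begin{gather*}
\mathfrak a(f)=\|f\|^2+t\E(f),\qquad\mathfrak b(u)=\|u\|^2+t\E_N(u),\\
\mathcal R=(1-t\beta\Lc/2)^{-1},\qquad\mathcal R_N=(1-tL)^{-1}.
\end{gather*}
Take $f_0\in L^2(\mu)$ with $\|f_0\|=1$ and $v\in\R^N$ with $\mathfrak b(v)=1$. Put $f=\mathcal Rf_0$, so that $\mathfrak a(f,\cdot)=\langle f_0,\cdot\rangle$ and $\mathfrak a(f)\le1$. By part (a),
\[
\mathfrak a(f,TSf)=\langle f_0,TSf\rangle\ge\mathfrak a(f)-C\kappa^2,\qquad\mathfrak a(TSf)\le\mathfrak a(f)+C\delta .
\]
Hence $\mathfrak a(TSf-f)\le C\kappa^2$ and $\mathfrak a(TSf)\ge\mathfrak a(f)-C\kappa^2$.

The quadratic form $(1+C\delta)\mathfrak b(u)-\mathfrak a(Tu)$ is nonnegative. It is $O(\kappa^2)$ at $u=Sf$ and $O(1)$ at $u=v$. The Cauchy--Schwarz inequality for this form gives
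\begin{equation}\label{eq:r1}
\mathfrak b(Sf,v)=\mathfrak a(TSf,Tv)+O(\kappa)=\langle f_0,Tv\rangle+O(\kappa).
\end{equation}
Likewise, $(1+C\delta)\|u\|^2-\|Tu\|^2$ is nonnegative, and it is $O(\kappa^2)$ at $u=v$ by \eqref{eq:mT}. So $\langle Sf_0,v\rangle=\langle TSf_0,Tv\rangle+O(\kappa)$. For $h=Tv$, the bound $\|TS\|\le1+C\delta$ and \eqref{eq:TS} give
\[
\|(TS)^*h-h\|^2\le(2+C\delta)\|h\|^2-2\langle h,TSh\rangle\le C\kappa^2 .
\]
It follows that
\begin{equation}\label{eq:r2}
\mathfrak b(\mathcal R_NSf_0,v)=\langle Sf_0,v\rangle=\langle f_0,Tv\rangle+O(\kappa).
\end{equation}
Subtracting \eqref{eq:r2} from \eqref{eq:r1} and taking suprema over $v$ and $f_0$ yields $\|S\mathcal R-\mathcal R_NS\|\le C\kappa$.

Choose $\theta\in C_c^\infty(\R)$ with $\theta(y)=e^{1-1/y}$ on $(0,1]$. Then $\theta(\mathcal R)=e^{t\beta\Lc/2}$ and $\theta(\mathcal R_N)=e^{tL}$. Duhamel's formula gives $\|Se^{is\mathcal R}-e^{is\mathcal R_N}S\|\le C\kappa|s|$ for real $s$. Integrating against the Fourier transform of $\theta$ proves (c).

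\emph{Part (d).} If $f$ is admissible for $\capa(A^+,B^+)$, then $Sf$ is admissible for the discrete problem. Also, $Tq_N$ is admissible for $\capa(A^-,B^-)$. By \eqref{eq:en},
\begin{equation}\label{eq:sand}
\capa(A^-,B^-)\le\E(Tq_N)\le(1+C\delta)\E_N(q_N)\le(1+C\delta)^2\capa(A^+,B^+).
\end{equation}
Taking $f=1$ in \eqref{eq:mS} gives $Z_N=(1+O(\delta))Z$, and (d) follows. \qed

\section{Supplementary proofs}\label{app:B}

\begin{proof}[Proof of Corollary~\ref{cor}]
The insensitivity of the capacity to the shape of metastable sets is familiar from the potential-theoretic approach to metastability.\cite{BEGK} We include a proof under the present assumptions.

Choose levels $\max_{A\cup B}F<H_1<H_2<H_3<H(A,B)$ and closed balls $A_0,B_0$ in the interiors of $A,B$. Let $q_0$ be the committor of $(A_0,B_0)$. The set $\{F\le H_2\}$ splits into two disjoint compact sets: its part in the component of $\{F<H_3\}$ containing $A$, and the rest, which contains $B$. A fixed smooth function equal to $0$ on the first set and $1$ on the second shows that $\E(q_0)\le Ce^{-\beta H_2}$.

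Let $U\subset\{F<H_1\}$ be a smooth connected open neighborhood of $A$. It does not meet $B$. Since $q_0=0$ on $A_0$, the Poincar\'e inequality gives
\[
\int_Uq_0^2\,dx\le C\int_U|\nabla q_0|^2dx\le Ce^{-\beta(H_2-H_1)} .
\]
In $U$, the function $q_0$ is a nonnegative weak subsolution of $\nabla\cdot(\mu M\nabla q_0)=0$. On a ball of radius $1/\beta$, the weight $\mu$ varies by a bounded factor. For uniformly elliptic divergence-form equations, the value of a continuous nonnegative subsolution at the center of a ball is at most a constant times its root mean square on the ball (Ref.~\onlinecite{GT}, Theorem~8.17). For large $\beta$, we conclude that
\[
q_0\le C\beta^{d/2}e^{-\beta(H_2-H_1)/2}\le s:=e^{-c\beta}
\]
on a fixed closed neighborhood $A'\subset U$ of $A$. Similarly, $q_0\ge1-s$ on a closed neighborhood $B'$ of $B$.

Truncating $(q_0-s)/(1-2s)$ to $[0,1]$ gives $\capa(A',B')\le(1+Cs)\E(q_0)$. For small $\delta$ we have $A_0\subset A^-\subset A^+\subset A'$, and likewise for $B$. By monotonicity of the capacity and \eqref{eq:sand}, each of $\E(q)$, $\E_N(q_N)$, and $\E(Tq_N)$ equals $(1+O(\delta+s))\E(q_0)$. Since $Z_N=(1+O(\delta))Z$, this proves the bound on the rate.

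Every $f$ admissible for $(A_0,B_0)$ satisfies $\E(f-q_0)=\E(f)-\E(q_0)$. Applying this to $f=q$ and $f=Tq_N$, and using the triangle inequality, proves the bound on the committor.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Fix $x$, assume $\|f\|_{C^3}\le1$, and put $\tau=\epsilon\beta$ and $\sigma=\tau+\sqrt\epsilon$. Note that $\sigma^2\le C\tau$. Let $\mathbb E$ denote expectation for the density on $z\in[-\pi,\pi]^d$ proportional to $e^{-\Psi(z)}$, where
\[
\Psi(z)=\frac{D(x,x+z)}{2\epsilon}+\frac\beta2F(x+z)+\frac14\log|M(x+z)| .
\]
We have $e^{\Psi(0)-\Psi(z)}\le Ce^{-c|z|^2/\epsilon+C\beta|z|}$ and $\int e^{\Psi(0)-\Psi}dz\ge c\epsilon^{d/2}e^{-C\beta\sqrt\epsilon}$. Since $\beta\le\sigma/\epsilon$ and $\beta\sqrt\epsilon\le\sigma^2/\epsilon$, the normalized density is at most $C\epsilon^{-d/2}e^{-c|z|^2/\epsilon}$ for $|z|\ge C\sigma$. Hence $\mathbb E|z|^n\le C\sigma^n$ for $n\le3$.

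By \eqref{eq:par}, $\rho/\rho_\epsilon=1+O(\epsilon)$. Therefore
\begin{equation}\label{eq:Ef}
\epsilon\Lc_{\epsilon,\mu}f(x)=\mathbb E[f(x+z)-f(x)]+O(\epsilon\sigma).
\end{equation}
Write $G=M^{-1}$, and evaluate all coefficients at $x$. Taylor expansion gives
\[
\epsilon\nabla\Psi=Gz+Q(z)+\frac\tau2\nabla F+\frac\epsilon4\nabla\log|M|+O(|z|^3+\tau|z|),\qquad
Q_i=\sum_{j,l}\Big(\frac14\partial_iG_{jl}+\frac12\partial_lG_{ij}\Big)z_jz_l .
\]
Integration by parts gives $\mathbb E[\nabla\Psi\,z^\top]=I$ and $\mathbb E\nabla\Psi=0$, up to boundary terms $O(e^{-c/\epsilon})$. The first identity yields $\mathbb E[zz^\top]=\epsilon M+O(\tau\sigma)$, and so
\[
\mathbb EQ=-\frac\epsilon4\nabla\log|M|-\frac\epsilon2G\,(\nabla\cdot M)+O(\tau\sigma).
\]
The second identity then yields
\[
\mathbb Ez=\frac\epsilon2\nabla\cdot M-\frac\tau2M\nabla F+O(\tau\sigma).
\]
Expanding $f$ to second order in \eqref{eq:Ef}, we obtain $\epsilon\Lc_{\epsilon,\mu}f=\frac\tau2\Lc f+O(\tau\sigma)$. Division by $\tau/2$ completes the proof.
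\end{proof}

\end{document}
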